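# Sharp Efficiency Limits for Weighted Minimum Density Power Divergence Estimation of the Tail Index

Claude

*Autonomous unpublished manuscript*

The weighted minimum density power divergence estimator of Mancer, Necir and Meraghni depends on a parameter $\alpha>0$ and on a nonincreasing weight. We study how much asymptotic efficiency a smooth bounded weight can deliver, relative to Hill's estimator with the same number of extremes. At one prescribed tail index, and for every $\alpha$, suitable weights approach Hill's variance, and others approach Hampel's optimal influence functions. No sequence of weights approaches Hill's variance uniformly on an interval $[\gamma_1,\gamma_2]$. With $D=\alpha(\gamma_2-\gamma_1)$, the best efficiency that one weight can guarantee there is $1-(1/4+o(1))D^2$ as $\alpha\to0$ with the interval fixed. It is $0.6476\ldots+(0.8965\ldots+o(1))D^{-2/3}$ as $D\to\infty$ with $\alpha$ fixed.

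**Keywords:** Extreme value index; Gini mean difference; Maximin efficiency; Minimum density power divergence; Robustness.

**AMS 2020 Subject Classification:** 62G32; 62G20; 62G35.

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from a distribution $F$ on $[0,\infty)$ whose tail is regularly varying with index $-1/\gamma$, where $\gamma>0$. Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics. The benchmark estimator of the tail index $\gamma$ is that of Hill (1975),
$$\widehat\gamma_k^{(H)}:=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1:n}}{X_{n-k:n}},$$
with asymptotic variance $\gamma^2/k$. Weighted versions were developed by Csörgő et al. (1985) and Hüsler et al. (2006). Robust versions based on the minimum density power divergence (MDPD) method of Basu et al. (1998) were given by Kim and Lee (2008), Dierckx et al. (2013) and, for censored data, Guesmia et al. (2025).

Mancer et al. (2025) combined the two ideas. Their weighted MDPD (WMDPD) estimator applies a nonincreasing function $J$ both to the ranks of the extremes and to the fitted Pareto density. They obtained its limit law for a given $J$, and their simulations show a gain over the unweighted fit. They did not ask how large that gain can be.

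The closest optimality results concern other classes of estimators. Hampel (1974) minimized the variance under a bound on the influence function. See Victoria-Feser and Ronchetti (1994) and Ruckdeschel and Horbenko (2013) for Pareto and generalized Pareto models. Recently, Roy et al. (2026) optimized the generating function of a divergence under a breakdown constraint, without rank weights. We know of no earlier optimization over $J$. The problem is nonlinear, since $J$ determines both the weights and the score. Moreover, the efficiency of a given $J$ depends on the unknown $\gamma$.

We first show that, at one given $\gamma$, every bounded continuous nondecreasing influence function is a uniform limit of WMDPD influence functions, whatever the value of $\alpha$. We then study the best efficiency that one smooth bounded weight can guarantee over an interval of tail indices. We bound it for every interval, and find its asymptotic behaviour, with exact constants, for small $\alpha$ and for long intervals.

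For long intervals the limit is $0.6476\ldots$. This is the classical efficiency of the best single order statistic for an exponential scale parameter (Harter, 1961; Sarhan et al., 1963). What is new is that it is the exact limit of the guarantee for the WMDPD class. The next term rests on a sharp inequality for Gini's mean difference in exponential families.

Section 2 recalls the estimator and Section 3 gives its influence function. The theorems are stated in Section 4, illustrated in Section 5 and proved in Section 6. Auxiliary results are in Appendix A.

## 2. Weighted minimum density power divergence

Let $J$ be a probability density on $(0,1)$. The weighted Pareto density is
$$\ell_{\gamma,J}(x):=J(x^{-1/\gamma})\,\gamma^{-1}x^{-1-1/\gamma},\qquad x>1.$$
For $\alpha>0$, the WMDPD estimator $\widehat\gamma_{k,\alpha,J}$ is a consistent stationary point of
$$\widehat d(\gamma):=\int_1^\infty\ell_{\gamma,J}^{1+\alpha}(x)\,dx-\Big(1+\frac1\alpha\Big)\frac1k\sum_{i=1}^kJ\Big(\frac i{k+1}\Big)\ell_{\gamma,J}^\alpha\Big(\frac{X_{n-i+1:n}}{X_{n-k:n}}\Big).\tag{2.1}$$
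Multiplying $J$ by a positive constant does not move the stationary points, so we rescale $J$ whenever convenient.

Let $\gamma_0$ be the true index and $U(t):=F^{\leftarrow}(1-1/t)$. We work under the usual second-order condition
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^{\gamma_0}}{a(t)}=x^{\gamma_0}\frac{x^\tau-1}{\tau},\qquad x>0,\tag{2.2}$$
where $\tau<0$ and $|a|$ is regularly varying with index $\tau$. We take
$$k\to\infty,\qquad k/n\to0,\qquad\sqrt k\,a(n/k)\to0.\tag{2.3}$$

## 3. Efficiency of the weighted MDPD estimator

For a smooth positive weight, $\theta\ge0$ and $t>0$, put
$$w(t):=J(e^{-t}),\quad\Lambda(t):=\frac{tw'(t)}{w(t)},\quad h(t):=te^{-t}w(t),\quad\varrho(t):=t^{1-\alpha}e^{-\theta t},$$
and
$$\psi:=-\varrho h^{\alpha-1}h'=w^\alpha e^{-(\alpha+\theta)t}(t-1-\Lambda),\qquad\eta:=\int_0^\infty\varrho h^{\alpha-1}(h')^2dt.$$
Define $\phi=\phi_{J,\theta}$ and $V_J(\theta)$ by
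$$\phi'=\frac{w\psi'}{\eta},\qquad\int_0^\infty\phi(t)e^{-t}dt=0,\qquad V_J(\theta):=\int_0^\infty\phi^2(t)e^{-t}dt.\tag{3.1}$$
For the weights of Section 4 and $\theta=\alpha\gamma_0$, Lemma 7.1 shows that $\phi$ is the influence function on the scale of standardized log-excesses, and that
$$\sqrt k\,(\widehat\gamma_{k,\alpha,J}-\gamma_0)\overset{\mathcal D}{\to}\mathcal N\big(0,\gamma_0^2V_J(\alpha\gamma_0)\big).$$
This is essentially Theorem 4.2 of Mancer et al. (2025). We include a proof because our class of weights is larger, and because the factor $1+1/\alpha$ printed there should be its reciprocal.

The efficiency relative to Hill's estimator with the same $k$ is therefore $1/V_J(\alpha\gamma_0)$.

## 4. Main results

Let $\mathcal J$ be the class of weights satisfying the following conditions.

- **[B1]** $J$ is positive, bounded, nonincreasing and $C^3$ on $(0,1)$, with $\int_0^1J=1$.
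- **[B2]** $\Lambda$, $\Lambda'$ and $\Lambda''$ are bounded on $(0,\infty)$.

This class contains the weights proportional to $(1-s^2)^p$, $p\ge0$. It also contains every weight satisfying [A1]–[A3] of Mancer et al. (2025), because $\Lambda(t)=e^{-t}\mathcal L(e^{-t})$ in their notation.

Let $\mathcal J_0\subset\mathcal J$ consist of the $C^\infty$ weights that are constant near $0$ and near $1$. These satisfy [A1]–[A3]. All our constructions lie in $\mathcal J_0$ and all our impossibility bounds hold on $\mathcal J$. The theorems thus also apply to the class [A1]–[A3] itself.

**Theorem 4.1** (one tail index). *Let $\alpha>0$ and $\theta\ge0$. Let $\phi_0$ be bounded, continuous and nondecreasing on $[0,\infty)$, with*
$$\int_0^\infty\phi_0(t)e^{-t}dt=0,\qquad\int_0^\infty t\phi_0(t)e^{-t}dt=1.\tag{4.1}$$
*Then $\inf_{J\in\mathcal J_0}\|\phi_{J,\theta}-\phi_0\|_\infty=0$. Moreover, $\inf_{J\in\mathcal J_0}V_J(\theta)=1$.*

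Conditions (4.1) are the usual normalization of an influence function. Hampel's lemma says that a function $\max\{-B,\min(B,c(t-z))\}$ satisfying (4.1) has the least variance among all functions bounded by $B$ that satisfy (4.1). Theorem 4.1 applies to these functions. Hence, at one tail index, the weight alone reaches Hampel's frontier in the limit, for any $\alpha$.

In practice, one weight must serve a range of indices. For $0<\gamma_1<\gamma_2$, define
$$\mathcal E:=\sup_{J\in\mathcal J}\ \min_{\gamma_1\le\gamma\le\gamma_2}\frac1{V_J(\alpha\gamma)},\qquad D:=\alpha(\gamma_2-\gamma_1).$$
Let $t_*=1.5936\ldots$ be the positive root of $(2-t)e^t=2$, and set
$$e_*:=t_*(2-t_*)=0.6476\ldots,\qquad c_*:=(2-t_*)\Big(\frac{4t_*}{t_*-1}\Big)^{1/3}=0.8965\ldots.$$

**Theorem 4.2** (any interval). *For all $\alpha>0$ and $0<\gamma_1<\gamma_2$,*
$$\max\Big\{e_*,\ \frac2{1+\sqrt{1+D^2}}\Big\}\le\mathcal E\le\Big(1+\frac{D^2}{16(1+D)^2}\Big)^{-1}.$$

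**Theorem 4.3** (small tuning parameter). *Fix $0<\gamma_1<\gamma_2$. As $\alpha\to0$,*
$$\mathcal E=1-\Big(\frac14+o(1)\Big)D^2.$$

**Theorem 4.4** (long intervals). *Fix $\alpha>0$. As $D\to\infty$, uniformly in $\gamma_1>0$,*
$$\mathcal E=e_*+(c_*+o(1))D^{-2/3}.$$
*In particular, $\inf_{\gamma>0}1/V_J(\alpha\gamma)\le e_*$ for every $J\in\mathcal J$.*

**Remark.** These limits come from the scale on which (2.1) is computed. One may instead fit the density $y\mapsto h(y/\gamma)/y$ to the log-excesses, as Kim and Lee (2008) did for $J=1$. The proof of Lemma 7.1, with the factor $e^{-y}$ deleted, then gives the influence function $\phi_{J,0}$ at every $\gamma_0$. By Theorem 4.1 with $\theta=0$, a single weight brings this modified estimator arbitrarily close to a given Hampel optimum at all tail indices at once.

## 5. Numerical comparison

For $J=1$ and $r=\alpha(1+\gamma)$, formula (3.1) gives
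$$V_1(\alpha\gamma)=\frac{(1+r)^6}{(1+r^2)^2}\Big\{\frac{1+4r^2}{(1+2r)^3}-\frac{r^2}{(1+r)^4}\Big\}=1+4r^2+O(r^3).$$
By Theorem 4.3, as $\alpha\to0$, optimal weighting divides the worst loss of efficiency by a factor tending to $16(1+\gamma_2)^2/(\gamma_2-\gamma_1)^2$. This factor always exceeds $16$.

Table 1 evaluates our formulas on $[0.4,1.5]$, the range of indices in the figures of Mancer et al. (2025).

| $\alpha$ | $J=1$, at $\gamma=1.5$ | $\mathcal E$ is at least | $\mathcal E$ is at most |
|---|---|---|---|
| 0.1 | 85.8 | 99.69 | 99.94 |
| 0.5 | 46.8 | 93.40 | 99.22 |
| 1 | 36.3 | 80.43 | 98.32 |

**Table 1.** Asymptotic efficiencies in percent. The bounds are those of Theorem 4.2.

## 6. Proofs

Unmarked integrals are over $(0,\infty)$. We attach two measures to $(J,\theta)$:
$$\mu(dt):=te^{-t}\phi'(t)\,dt=\frac{h\psi'}\eta\,dt,\qquad\nu(dt):=\frac{\varrho h^{\alpha-1}(h')^2}\eta\,dt=-\frac{h'\psi}\eta\,dt.$$
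The first is signed. The second is a probability measure, with mean $m$ and variance $\sigma^2$, say. Put $R(t):=\mu(t,\infty)$ and $N(t):=\nu(t,\infty)$. Integration by parts gives
$$R-N=-h\psi/\eta=\varrho h^\alpha h'/\eta,\tag{6.1}$$
so $\mu$ also has total mass $1$. Since $w$ is nondecreasing,
$$h'/h\ge1/t-1.\tag{6.2}$$

For a standard exponential variable $E$, the indicators of $\{E>s\}$ and $\{E>t\}$ have covariance $e^{-s-t}(e^{s\wedge t}-1)$. Put $K(s,t):=(e^{s\wedge t}-1)/(st)$ and $Q(t):=\int_t^\infty r^{-1}\mu(dr)$. By Fubini's theorem,
$$V_J(\theta)=\mathcal V(\mu):=\iint K(s,t)\,\mu(ds)\mu(dt)=\int e^tQ^2(t)\,dt,\tag{6.3}$$
$$R(t)=tQ(t)+\int_t^\infty Q,\qquad\int t^j\mu(dt)=(j+1)\int t^jQ(t)\,dt\quad(j=0,1,2).\tag{6.4}$$
Thus $\mathcal V$ is a nonnegative quadratic form. Also $V_J\ge(\int Q)^2=1$ by the Cauchy–Schwarz inequality.

For a positive measure $\lambda$, let $\lambda_\theta$ be the probability measure proportional to $e^{-\theta t}\lambda(dt)$. As $\theta$ varies with $J$ fixed, $\nu$ runs through a family of this form. Hence $\partial_\theta\eta=-m\eta$ and $\partial_\theta m=-\sigma^2$.

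Write $\Theta:=[\theta_1,\theta_2]:=[\alpha\gamma_1,\alpha\gamma_2]$. For every finite nonzero positive measure $\lambda$ with compact support in $(0,\infty)$,
$$1/\mathcal E\le\inf_{J\in\mathcal J_0}\max_\Theta V_J\le\max_{\theta\in\Theta}\mathcal V(\lambda_\theta).\tag{6.5}$$
For finite support this is Lemma 7.2. The general case follows by discretizing $\lambda$, since $K$ is continuous.

### 6.1. Proof of Theorem 4.1

Approximate $\phi_0$ uniformly by nondecreasing step functions $f$ with finitely many jumps, all located in $(0,\infty)$. The largest jump tends to $0$ because $\phi_0$ is continuous. After an affine correction tending to the identity, each $f$ satisfies (4.1).

Then $te^{-t}df(t)$ is a probability measure. It equals $\lambda_\theta$ for $\lambda(dt):=te^{(\theta-1)t}df(t)$. Lemma 7.2 now gives the first assertion.

For the second, apply the first to $\min(t,L)$, normalized to satisfy (4.1). As $L\to\infty$, these functions converge to $t-1$ in $L^2(e^{-t}dt)$. $\square$

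### 6.2. Proof of Theorem 4.2

*Construction.* A point mass at $t_*$ in (6.5) gives $1/\mathcal E\le K(t_*,t_*)=1/e_*$.

Next, put $x(\theta):=\sqrt{1+D^2}-D+2(\theta-\theta_1)$. This is positive on $\Theta$, and $x(\theta_1)x(\theta_2)=1$. Choose $\lambda$ so that $\lambda_\theta$ has density proportional to $te^{-(1+x(\theta))t/2}$. By (6.3),
$$\mathcal V(\lambda_\theta)=\frac{2+x+1/x}4\le\frac{1+\sqrt{1+D^2}}2\qquad\text{on }\Theta.$$
Restrict $\lambda$ to $[1/L,L]$. Since $K\ge0$, this multiplies $\mathcal V(\lambda_\theta)$ by at most $\lambda_\theta([1/L,L])^{-2}$, which tends to $1$ uniformly on $\Theta$ as $L\to\infty$. Now apply (6.5).

*Bound for every weight.* Let $A(\theta):=\int t\,\mu(dt)=\int R$. Differentiating (6.1) gives
$$\partial_\theta R(t)=(m-t)R(t)-\int(r-t)_+\,\nu(dr).$$
All terms decay exponentially in $t$, so we may integrate. We get $A'=mA-\frac12\int t^2d\mu-\frac12\int t^2d\nu$, that is,
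$$-A'(\theta)=\frac12\int(t-A)^2\mu(dt)+\frac12\int(t-A)^2\nu(dt).\tag{6.6}$$

Put $\varepsilon:=(\max_\Theta V_J-1)^{1/2}$. The Laguerre polynomials $1$, $t-1$ and $(t^2-4t+2)/2$ are orthonormal in $L^2(e^{-t}dt)$. Let $1,c_1,c_2$ be the corresponding coefficients of $e^tQ$. Bessel's inequality gives $c_1^2+c_2^2\le\varepsilon^2$, and (6.4) gives
$$A=2+2c_1,\qquad\int(t-A)^2\mu(dt)=2+4c_1+6c_2-4c_1^2.\tag{6.7}$$

If $\varepsilon\le1/4$, the last expression is at least $2-5|c_1|-6|c_2|\ge2-8\varepsilon$. Drop the nonnegative second term of (6.6) and integrate over $\Theta$:
$$4\varepsilon\ge A(\theta_1)-A(\theta_2)\ge D(1-4\varepsilon).$$
Thus $\varepsilon\ge D/(4(1+D))$. This also holds if $\varepsilon>1/4$. $\square$

### 6.3. Proof of Theorem 4.3

Theorem 4.2 gives $1/\mathcal E\le1+D^2/4$. For the converse it suffices to consider weights with $\varepsilon\le D$. The following estimates are uniform over such weights and over $\theta\in\Theta$.

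By (6.7), $A\to2$, and both $\int(t-A)^2d\mu$ and $\int(t-2)^2d\mu$ tend to $2$. Lemma 7.4 then gives $\int(t-2)^2d\nu\ge2-o(1)$. By Minkowski's inequality, the same bound holds for $\int(t-A)^2d\nu$.

Hence (6.6) yields $-A'\ge2-o(1)$. Integrating gives $4\varepsilon\ge(2-o(1))D$, so $\varepsilon^2\ge(1/4-o(1))D^2$. $\square$

### 6.4. Proof of Theorem 4.4

Put $v(t):=(e^t-1)/t^2$ and $b(t):=e^t/(2t^2)$. The function $v$ is strictly convex, with minimum $v_*=1/e_*$ at $t_*$. Set
$$b_*:=b(t_*)=\frac1{t_*^2(2-t_*)},\qquad a_*:=\frac{v''(t_*)}2=b_*\frac{t_*-1}{t_*},\qquad\Gamma:=\frac{2b_*^2}{\sqrt{a_*}}.$$
Since $e_*^2\Gamma^{2/3}=c_*$, we must prove that
$$1/\mathcal E=v_*-(1+o(1))(\Gamma/D)^{2/3}.\tag{6.8}$$

For a probability measure $\lambda$, let $m_\lambda$ and $\sigma_\lambda^2$ be its mean and variance. Let $G_\lambda:=\iint|s-t|\,\lambda(ds)\lambda(dt)$ be its Gini mean difference. The kernel $K(s,t)$ is the value of the smooth function $(e^{(s+t-r)/2}-1)/(st)$ at $r=|s-t|$. Expanding that function at $(m_\lambda,m_\lambda,0)$ gives, uniformly over $\lambda$ supported in $[1/40,6]$,
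$$\mathcal V(\lambda)=v(m_\lambda)-b(m_\lambda)G_\lambda+O(\sigma_\lambda^2).\tag{6.9}$$

*Construction.* Let $s(z):=\sqrt\pi\,(1+a_*z^2)/(2b_*)$, and let $W$ be an even function with $W''=s^{-2}$. Then $2W'(\infty)=\Gamma$. Fix $L>0$ and define $\delta$ by $D=2W'(L)\delta^{-3/2}$.

Let $\bar\theta$ be the midpoint of $\Theta$. Choose $\lambda$ so that $\lambda_{\bar\theta}$ is the law of $t_*+\sqrt\delta Z$, where $Z$ has density proportional to $e^{-W(z)/\delta}$ on $[-L-1,L+1]$. Under $\lambda_\theta$, the density of $Z$ is proportional to
$$\exp\big\{-\big(W(z)+(\theta-\bar\theta)\delta^{3/2}z\big)/\delta\big\}.$$
For $\theta\in\Theta$, its mode $z_0$ lies in $[-L,L]$.

On $[-L-1,L+1]$, the function $W''$ is uniformly continuous and bounded away from $0$. By dominated convergence, $(Z-z_0)/\sqrt\delta$ is asymptotically $\mathcal N(0,s^2(z_0))$, with convergence of moments, uniformly in $z_0$. Hence (6.9) gives, uniformly on $\Theta$,
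$$\mathcal V(\lambda_\theta)=v_*+a_*z_0^2\delta-\frac{2b_*s(z_0)}{\sqrt\pi}\,\delta+o(\delta)=v_*-\delta+o(\delta).$$
Apply (6.5), let $D\to\infty$, and then let $L\to\infty$. This proves "$\le$" in (6.8).

*Bound for every weight.* Fix $c>0$ and now put $\delta:=cD^{-2/3}$. Suppose that, along a sequence of intervals with $D\to\infty$, there are weights in $\mathcal J$ with $V_J\le v_*-\delta$ on $\Theta$. We show that $c\le\Gamma^{2/3}$. We use only $\Theta':=[\theta_1+D^{5/6},\theta_2]$, on which Lemma 7.5 gives
$$\|R-N\|_1=O(D^{-5/6})=o(\delta).\tag{6.10}$$

*Step 1: the mean stays in a compact set.* As $V_J\le2$, (6.3) and (6.4) give $\int R=2\int tQ\le4$. For $r=1/8$ we also have
$$\frac12\ge\int_0^rQ=1-r\int_r^\infty\frac{R(t)}{t^2}\,dt\ge1-8\|R\|_1.$$
Since $m=\int N$, (6.10) shows that $1/20\le m\le5$ on $\Theta'$ for large $D$.

It follows that $\int_{\Theta'}\sigma^2d\theta\le5$. The set
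$$S:=\{\theta\in\Theta':\sigma^2\le D^{-5/6}\}$$
therefore has measure at least $D-6D^{5/6}$.

*Step 2: a pointwise bound on $S$.* Let $T\sim\nu$. Let $\widetilde T$ be the nearest point to $T$ in $[1/40,6]$, and let $\widetilde\nu$ be its law. The inequality $(|x|-1/40)_+\le10x^2$ gives $\mathbf E|T-\widetilde T|\le10\sigma^2$. Also $\operatorname{Var}\widetilde T\le\sigma^2$.

The function $u(t):=\int K(s,t)\,\widetilde\nu(ds)$ is bounded and Lipschitz on $(0,\infty)$, with absolute constants. Since $\mathcal V(\mu-\widetilde\nu)\ge0$,
$$\mathcal V(\mu)\ge\mathcal V(\widetilde\nu)+2\int u\,d(\mu-\widetilde\nu)\ge\mathcal V(\widetilde\nu)-O\big(\|R-N\|_1+\sigma^2\big).$$
Apply (6.9) to $\widetilde\nu$, whose mean and Gini mean difference differ from those of $\nu$ by $O(\sigma^2)$. With (6.10) we obtain, uniformly on $S$,
$$b(m)G_\nu\ge v(m)-v_*+\delta-o(\delta).$$
On $S$ we have $G_\nu\le\sqrt2\,\sigma\to0$, which forces $m\to t_*$ uniformly. Hence
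$$b_*G_\nu\ge(1-o(1))\{\delta+a_*(m-t_*)^2\}.\tag{6.11}$$

*Step 3: integration in $\theta$.* Let $M(\theta)$ be the location functional of Proposition 7.1, evaluated at $\nu$. It is nonincreasing, and $-M'\ge\pi G_\nu^2/4$ almost everywhere. On $S$ we have $|M-m|=O(\sigma)=o(\sqrt\delta)$, so $M$ may replace $m$ in (6.11). Therefore
$$(1-o(1))D\le\frac{4b_*^2}\pi\int_S\frac{-M'(\theta)\,d\theta}{\{\delta+a_*(M(\theta)-t_*)^2\}^2}\le\frac{4b_*^2}\pi\int_{\mathbb R}\frac{dx}{(\delta+a_*x^2)^2}=\Gamma\delta^{-3/2}.$$
The right side equals $\Gamma c^{-3/2}D$. Thus $c\le\Gamma^{2/3}$, and (6.8) follows. $\square$

## Conclusion

At one tail index, the weight can remove all the efficiency lost through $\alpha$. Over an interval it cannot, and the unavoidable loss is now known with sharp constants for small $\alpha$ and for long intervals. For intermediate $D$ we have only the bounds of Theorem 4.2.

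Our results concern the asymptotic variance of the consistent root, with the weight fixed as $n\to\infty$. The weights we construct become steep as they approach the bounds. We make no claim about their finite-sample performance, or about smoothness in $k$.

## 7. Appendix A

**Lemma 7.1.** *Let $J\in\mathcal J$ and $\alpha>0$, and assume (2.2)–(2.3). With probability tending to $1$, $\widehat d$ has exactly one stationary point in a sufficiently small fixed neighbourhood of $\gamma_0$. It satisfies*
$$\sqrt k\Big(\frac{\widehat\gamma_{k,\alpha,J}}{\gamma_0}-1\Big)=\frac1{\sqrt k}\sum_{i=1}^k\phi_{J,\alpha\gamma_0}(E_i)+o_{\mathbf P}(1),$$
*where, for each $n$, the $E_i$ are independent standard exponential variables.*

*Proof.* Condition (2.2) implies $U(t)=ct^{\gamma_0}(1+O(a(t)))$ for some $c>0$; see de Haan and Ferreira (2006, Section 2.3 and Appendix B.2). Put $Z_i:=\gamma_0^{-1}\log(X_{n-i+1:n}/X_{n-k:n})$. By Rényi's representation and (2.3), we may choose the $E_i$ so that
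$$\max_{i\le k}|Z_i-E_{k-i+1:k}|=o_{\mathbf P}(k^{-1/2}).$$
Let $S_k$ be the empirical survival function of the $E_i$. By asymptotic equicontinuity of the empirical process, that of the $Z_i$ equals $S_k+o_{\mathbf P}(k^{-1/2})$, uniformly.

The function $\Omega(s):=\int_0^sJ$ is $C^1$ on $[0,1]$, and $k^{-1}\sum_{i\le j}J(i/(k+1))=\Omega(j/k)+O(1/k)$ uniformly in $j$. Thus, uniformly in $t>0$,
$$\frac1k\sum_iJ\Big(\frac i{k+1}\Big)\mathbb I_{\{Z_i>t\}}-\Omega(e^{-t})=w(t)(S_k(t)-e^{-t})+o_{\mathbf P}(k^{-1/2}).$$
Integrating against $f'$ gives, uniformly over absolutely continuous $f$ with $|f(0)|+\|f'\|_1$ bounded,
$$\frac1k\sum_iJ\Big(\frac i{k+1}\Big)f(Z_i)-\int fwe^{-t}dt=\int(S_k-e^{-t})wf'\,dt+o_{\mathbf P}(k^{-1/2}).\tag{7.1}$$

We have $\ell_{\gamma,J}(e^y)=e^{-y}h(y/\gamma)/y$. For $j=1,2$ and $r=\gamma_0t/\gamma$, the function $\partial_\gamma^j\ell_{\gamma,J}^\alpha(e^{\gamma_0t})$ is $w^\alpha(r)e^{-\alpha(1+\gamma)r}$ times a polynomial in $r$, $\Lambda(r)$ and $\Lambda'(r)$. By [B1]–[B2], (7.1) applies to these functions, uniformly for $\gamma$ near $\gamma_0$. The same bounds justify differentiation under the integral sign.

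So $\widehat d''$ converges in probability, uniformly near $\gamma_0$, to a continuous function whose value at $\gamma_0$ is
$$(1+\alpha)\int_1^\infty\ell_{\gamma_0,J}^{\alpha-1}\big(\partial_\gamma\ell_{\gamma,J}|_{\gamma_0}\big)^2dx=(1+\alpha)\gamma_0^{-2-\alpha}\eta>0.$$
For $j=1$ and $\gamma=\gamma_0$, the function in question is $\alpha\gamma_0^{-1-\alpha}\psi$. The deterministic terms in $\widehat d'(\gamma_0)$ cancel, and (7.1) leaves
$$\widehat d'(\gamma_0)=-(1+\alpha)\gamma_0^{-1-\alpha}\eta\,\frac1k\sum_i\phi(E_i)+o_{\mathbf P}(k^{-1/2}).$$
Local strict convexity and the mean value theorem finish the proof. $\square$

**Lemma 7.2.** *Fix $\alpha>0$. Let $\lambda$ have masses $p_j>0$ at finitely many points $0<t_1<t_2<\cdots$. Let $f_\theta$ be the step function with jumps $e^{t_j}\lambda_\theta\{t_j\}/t_j$ at the $t_j$ and with $\int f_\theta e^{-t}dt=0$. There are $J_\epsilon\in\mathcal J_0$ such that, as $\epsilon\to0$, uniformly for bounded $\theta\ge0$,*
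$$V_{J_\epsilon}(\theta)\to\mathcal V(\lambda_\theta),\qquad\|\phi_{J_\epsilon,\theta}-f_\theta\|_\infty\le C_\alpha\max_j\frac{e^{t_j}\lambda_\theta\{t_j\}}{t_j}+o(1),$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$B:=\int_0^1e^{(1+\alpha)\beta}(\beta')^2,\qquad d_j:=\frac{Bt_j^2e^{(1+\alpha)(j-1-t_j)}}{p_j},\qquad w(t):=\exp\sum_j\beta\Big(\frac{t-t_j}{\epsilon d_j}\Big).$$
Up to normalization, $w$ defines a weight $J_\epsilon\in\mathcal J_0$. For small $\epsilon$, the intervals $I_j:=[t_j,t_j+\epsilon d_j]$ are disjoint. Outside them $w'=0$ and $w\psi=O(1)$, and this region contributes $O(1)$ to $\eta$.

At $t=t_j+\epsilon d_jx\in I_j$ we have $w=e^{j-1+\beta(x)}$ and $\epsilon(t-1-\Lambda)\to-t_j\beta'(x)/d_j$. Put $q_j:=p_je^{(1-\theta)t_j}/t_j$. Substitution gives $\epsilon\eta\to\sum_jp_je^{-\theta t_j}$ and, uniformly in $x\in[0,1]$,
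$$-\epsilon\,w(t)\psi(t)\to\frac{q_j}Be^{(1+\alpha)\beta(x)}\beta'(x),\qquad-\epsilon\int_{t_j}^tw'\psi\to\frac{q_j}B\int_0^xe^{(1+\alpha)\beta}(\beta')^2.$$

By (3.1), $\phi(t)$ equals $\eta^{-1}\{w(t)\psi(t)-\int_0^tw'\psi\}$ up to an additive constant. This expression converges to $f_\theta-f_\theta(0)$ uniformly outside the $I_j$. On $I_j$, the error is at most $C_\alpha$ times the $j$-th jump, plus $o(1)$.

The total length of the $I_j$ tends to $0$. Hence the centring constants converge, and $\phi\to f_\theta$ in $L^2(e^{-t}dt)$. Finally, $\int f_\theta^2e^{-t}dt=\mathcal V(\lambda_\theta)$, as in (6.3). $\square$

In the next two lemmas, $\alpha$ and $\theta$ are positive and tend to $0$. All estimates are uniform over $J\in\mathcal J$ with $V_J(\theta)\le2$, and $J$ is rescaled so that $\eta=1$. By (6.3), $|\int_t^\infty Q|\le\sqrt2e^{-t/2}$. With (6.4), this gives an absolute constant $C$ such that
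$$\int R^2(t)e^{0.9t}dt\le C.\tag{7.2}$$

**Lemma 7.3.** *In this setting, for sufficiently small $\alpha$ and $\theta$, we have $h(t)\le e^{-t/8}$ for all $t\ge T_1:=\theta^{-1}\log(1/\theta)$.*

*Proof.* Suppose not. Since $w$ is bounded, there is a largest $s$ with $h(s)=e^{-s/8}$, and $s>T_1$. By (6.2), $h(t)\ge h(s)e^{-(t-s)}$ for $t\ge s$. Hence, on $I:=[s,5s/4]$,
$$e^{-0.3t}\le h(t)\le e^{-t/8}\le h(s).$$

Put $\chi:=N/h\ge0$. By (6.1), $N'=-(R-N)h'/h$, so
$$\chi'=-Rh'/h^2,\qquad\psi=\chi-R/h.$$
By (6.1) and (6.2), $-1\le h'/h\le|R|/(\varrho h^{1+\alpha})$. Thus, on $I$ and for small $\alpha,\theta$,
$$|\chi'|\le\frac{|R|}h+\frac{R^2}{\varrho h^{2+\alpha}}\le|R|e^{0.3t}+R^2e^{0.75t}.$$
By (7.2) and the Cauchy–Schwarz inequality, both $\int_I|\chi'|$ and $\int_I|R|/h$ are $O(e^{-0.15s})$. On the other hand, $\Sigma:=\varrho(s)h^\alpha(s)\ge e^{-0.1s}$. So for every unit interval $I'\subset I$,
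$$\int_{I'}|\psi(t)-\chi(s)|\,dt=o(\Sigma).\tag{7.3}$$

On $[s,s+1]$ we have $h(s)/e\le h\le h(s)$, so $\varrho h^\alpha=(1+o(1))\Sigma$. Moreover,
$$\frac18\le\log\frac{h(s)}{h(s+1)}=\int_s^{s+1}\frac\psi{\varrho h^\alpha}.$$
Hence (7.3) gives $\chi(s)\ge(1/8-o(1))\Sigma$.

On the last unit interval of $I$, (6.2) gives $\psi\le\varrho h^\alpha\le2e^{-\theta s/4}\Sigma\le2\theta^{1/4}\Sigma$. Hence (7.3) gives $\chi(s)=o(\Sigma)$, a contradiction. $\square$

**Lemma 7.4.** *In the same setting, $\int(t-2)^2\nu(dt)\ge\int(t-2)^2\mu(dt)-o(1)$.*

*Proof.* Put $P:=h^{1+\alpha}/(1+\alpha)$ and $\kappa(t):=(t-2)\varrho(t)$. By (6.1), $R-N=\varrho P'$, so
$$\int(t-2)^2d(\mu-\nu)=2\int\kappa P'.$$

Fix $L\ge3$. For small $\alpha$ and $\theta$, the function
$$\kappa'(t)=t^{-\alpha}e^{-\theta t}\{t+(t-2)(1-\alpha-\theta t)\}$$
changes sign exactly once on $(0,L]$, from negative to positive, at some $t_0$. Since $w$ is nondecreasing,
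$$\int_0^L\kappa'P\ge\frac{w^{1+\alpha}(t_0)}{1+\alpha}\int_0^L\kappa'(t)(te^{-t})^{1+\alpha}dt.$$
The last integral tends to $2\{1-(L^2+L+1)e^{-L}\}>0$. So, eventually, $\int_0^L\kappa P'\le\kappa(L)P(L)$. As $P(\infty)=0$, this gives
$$\int\kappa P'\le\int_L^\infty(\kappa-\kappa(L))P'.$$

The function $\kappa$ is log-concave on $(2,\infty)$ and vanishes at infinity. Also $\kappa(L)\le L^2$, whereas $\kappa(T_1)\to\infty$. Thus there is $T_2>T_1$ such that $\kappa\ge\kappa(L)$ on $[L,T_2]$, $\kappa(T_2)=\kappa(L)$, and $\kappa$ decreases after $T_2$.

On $[L,T_2]$, use $0\le\kappa-\kappa(L)\le t\varrho$ and $\varrho P'\le|R|$. On $[T_2,\infty)$, integrate by parts and use Lemma 7.3. We obtain
$$\int\kappa P'\le\int_L^\infty t|R|\,dt-\int_{T_2}^\infty\kappa'P\le\int_L^\infty t|R|\,dt+L^2e^{-T_1/8}.$$
Let $\alpha,\theta\to0$, and then let $L\to\infty$ using (7.2). $\square$

**Lemma 7.5.** *For $J\in\mathcal J$, $\alpha>0$ and $\theta>1$, we have $\|R-N\|_1\le(2+\alpha)/(\theta-1)$.*

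*Proof.* Put $I_1:=\int\varrho h^\alpha|h'|$, $I_2:=\int\varrho h^{1+\alpha}$ and $I_3:=\int t^{-1}\varrho h^{1+\alpha}$. Integration by parts gives
$$\theta I_2-(1-\alpha)I_3=(1+\alpha)\int\varrho h^\alpha h'\le(1+\alpha)I_1.$$
By (6.2), $I_3\le I_1+I_2$. Hence $(\theta-1)I_2\le(2+\alpha)I_1$. The Cauchy–Schwarz inequality gives $I_1^2\le\eta I_2$. Since $\|R-N\|_1=I_1/\eta$, the claim follows. $\square$

**Proposition 7.1.** *There is a bounded probability density $\omega$ on $(0,1)$ with the following property. Let $\lambda$ be a positive measure on $\mathbb R$ such that $\lambda_\theta$ exists and has a finite first moment for $\theta'\le\theta\le\theta''$. Let $q_\theta$ be the quantile function of $\lambda_\theta$, and put $M(\theta):=\int_0^1\omega(p)q_\theta(p)\,dp$. Then*
$$M(\theta')-M(\theta'')\ge\frac\pi4\int_{\theta'}^{\theta''}G_{\lambda_\theta}^2\,d\theta,$$
*with equality when $\lambda$ is Gaussian.*

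The proof uses two standard tools. One is the Stein kernel (Stein, 1986), which appears below as $-HH''$. The other is the Ornstein–Uhlenbeck semigroup.

*Proof.* Let $\Phi$ be the standard normal distribution function, and let $\mathbf E$ denote integration against it. Let $\mathcal Af:=f''-xf'$ be the Ornstein–Uhlenbeck generator, with semigroup $(P_s)$. The function $g:=\int_0^\infty e^{-2s}P_s\Phi'\,ds$ is positive and bounded, has bounded first and second derivatives, and solves $(2-\mathcal A)g=\Phi'$. In particular, $2\mathbf Eg=\mathbf E\Phi'=1/(2\sqrt\pi)$. Define $\omega$ by $\omega(\Phi(x)):=g(x)/\mathbf Eg$.

Both $M$ and $G$ are Lipschitz for the $L^1$ distance between quantile functions. Truncating $\lambda$ and then smoothing it approximates $\lambda_\theta$ in this distance, uniformly on $[\theta',\theta'']$. We may therefore assume that $\lambda$ has a smooth positive density on a compact interval.

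Fix $\theta$ and put $H(p):=\int_0^p(m_{\lambda_\theta}-q_\theta)$. Differentiating $\lambda_\theta(-\infty,q_\theta(p)]=p$ in $\theta$ gives $\partial_\theta q_\theta=HH''$. Also,
$$G_{\lambda_\theta}=2\int_0^1(2p-1)q_\theta(p)\,dp=4\int_0^1H.$$

Write $H(\Phi(x))=\Phi'(x)j(x)$. Since $H(p)=O(\min(p,1-p))$, the function $j$ is bounded. Since $H'(\Phi)=j'-xj$ and $H''(\Phi)\Phi'=\mathcal Aj-j$, its first two derivatives grow at most polynomially. At $p=\Phi(x)$,
$$-HH''=j^2-j\mathcal Aj=\tfrac12(2-\mathcal A)(j^2)+(j')^2.$$
Drop the last term. The symmetry of $\mathcal A$ and the Cauchy–Schwarz inequality then give
$$-M'(\theta)\ge\frac{\mathbf E[g\,(2-\mathcal A)(j^2)]}{2\mathbf Eg}=\frac{\mathbf E[\Phi'j^2]}{\mathbf E\Phi'}\ge\Big(\frac{\mathbf E[\Phi'j]}{\mathbf E\Phi'}\Big)^2=\frac\pi4G_{\lambda_\theta}^2.$$
Integrating in $\theta$ proves the inequality. For a Gaussian measure with variance $\sigma^2$, we have $-M'=\sigma^2$ and $G=2\sigma/\sqrt\pi$, so equality holds. $\square$
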